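# Query lower bounds for the hazard ratio in the change-plane Cox model

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In the change-plane Cox model, the hazard changes by a constant factor across an unknown hyperplane in $p$ dimensions. Exhaustive search estimates this factor at the root-$n$ rate when $p\log n=O(n^{1/2})$. We study estimators that instead consult polynomially many adaptively chosen $U$-statistics of fixed order, each reported to within one standard error. For $p$ between a multiple of $\log^3 n$ and $n$, we construct a covariate distribution, with censoring that depends on the subgroup, under which every such estimator has worst-case error at least $(p/n)^{1/2}$, up to logarithmic factors. The bound holds for both the hazard ratio and the subgroup, and it is attained in the submodel used to prove it. It also raises the known statistical query lower bound for learning noisy half-spaces under arbitrary designs from $p^{1/2}/\epsilon^2$ to $p/\epsilon^2$, again up to logarithmic factors.

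*Some key words:* Change-plane; Computational lower bound; Minimax rate; Sieve estimation; Statistical query; $U$-statistic.

## 1. INTRODUCTION

The regression coefficients of a threshold model can often be estimated as accurately as if the threshold were known, because the threshold itself is located very precisely. When the threshold is a hyperplane, locating it requires a large search. This paper examines how much accuracy is lost when that search is restricted. We work with the reduced change-plane Cox model of Wei & Kosorok (2018), in which a covariate $X\in\mathbb R^p$ has distribution $F$, called the design.

*Assumption* 1. For a half-space $A=\{x:\omega^{\mathrm T}x\geqslant\gamma\}$ and an unknown baseline hazard $\lambda$ with integral $\Lambda$, the survival time $T^\circ$ has hazard
$$\lambda(t\mid X)=\exp\{\beta 1_A(X)\}\lambda(t).\tag{1}$$

*Assumption* 2. The censoring time $C$ and $T^\circ$ are independent given $X$.

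The data are $n$ independent copies of $O=(X,T,\delta)$, where $T=\min(T^\circ,C)$ and $\delta=1(T^\circ\leqslant C)$. If $X$ is a panel of biomarkers, then $A$ is a high-risk subgroup and $e^\beta$ is the hazard ratio to be reported for it. An estimate $\hat A$ is judged by its misclassification probability $F(\hat A\triangle A)$.

For a scalar threshold, Pons (2003) obtained the rate $n^{-1}$ for the change-point and $n^{-1/2}$ for the coefficients. Wei & Kosorok (2018) anticipated similar behaviour for a change-plane, and Deng et al. (2022) established it for fixed $p$. Mukherjee et al. (2021) treated a regression analogue with growing $p$. These results concern global optimizers over all half-spaces. Wei & Kosorok instead maximize over a sieve of directions whose size is linear in $n$, built from sliced moments, and they give no rate. We ask whether a better procedure of this economical kind could recover the rates of Pons.

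For the query estimators defined in §2, the answer is no. Theorem 1 shows that polynomially many queries of fixed order leave a worst-case error of at least a multiple of $(p/n)^{1/2}/\log^3n$, in both $A$ and $\beta$, when $p$ lies between a multiple of $\log^3n$ and $n$. Root-$n$ estimation of the scalar $\beta$ therefore fails once $p/\log^6n\to\infty$. This happens although the subgroups are nearly balanced, the hazard ratio is close to two and $F$ is known. By Theorem 2, unrestricted estimators retain the root-$n$ rate until $p$ reaches order $n^{1/2}/\log n$. Theorem 3 shows that Theorem 1 is sharp, up to logarithms, in the submodel where it is proved.

The closest lower bounds concern classification by half-spaces with randomly flipped labels. Diakonikolas et al. (2023a) showed, using a Gaussian design, that statistical query algorithms need a sample size of nearly $p^{1/2}/\epsilon^2$ to reach error $\epsilon$. Diakonikolas et al. (2023b) gave a version for half-spaces with a margin. We use their rare Gaussian half-spaces as components of a different design. The resulting bound is nearly $p/\epsilon^2$, allows queries of higher order, and applies to a scalar coefficient.

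## 2. METHODOLOGY

### 2·1. *Overview*

Let $\mathcal M$ be the set of laws satisfying Assumptions 1 and 2 and the following conditions.

*Condition* 1. The design has a Lebesgue density, $F(A)\in[1/4,3/4]$ and $\beta\in[1/4,1]$.

*Condition* 2. Almost surely $C\leqslant1$ and $\mathrm{pr}(C=1\mid X)\geqslant1/4$; also $\Lambda(1)\in[1/4,1]$.

Throughout, $n\geqslant3$, and $c$ and $K$ are positive absolute constants that may change between occurrences. For a random variable $Y$, we write $\|Y\|_s=(E|Y|^s)^{1/s}$.

**Definition 1.** *A query of order $k$ is a $U$-statistic*
$$U=\binom nk^{-1}\sum_{i_1<\cdots<i_k}f(O_{i_1},\ldots,O_{i_k})$$
*with a bounded symmetric kernel $f$. An answer is valid under $P$ if it lies within $\mathrm{sd}_P(U)$ of $E_P(U)$. A query estimator is a possibly randomized rule that chooses each query from the previous answers and then returns a measurable set $\hat A$ and a number $\hat\beta$. It may know $F$ and may compute without limit between queries.*

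A guarantee for a query estimator must hold for all valid answers. For $k=1$ this is the statistical query model of Kearns (1998), with a variance-based tolerance as in Feldman et al. (2017) and Diakonikolas et al. (2023a). Their oracles may also err by $n^{-1}\sup|f|$, so our lower bounds apply to them. Feldman & Ghazi (2017) studied higher-order queries with a fixed tolerance.

Slice moments and risk-set proportions are sample averages, and higher orders cover pairwise comparisons and quadratic bias corrections. Definition 1 describes procedures that are justified solely by such statistics being close to their expectations. It does not include every polynomial-time algorithm. In particular, the clustering and tree-fitting steps of Wei & Kosorok (2018) are not literally queries.

Our plan is to hide a fraction $\epsilon$ of high-risk subjects in the low-risk group while keeping the high-risk group a half-space. An estimator that cannot detect them misjudges $\beta$ by about $\epsilon$.

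### 2·2. *Choice of censoring*

Mixing two risk groups normally destroys proportionality of hazards, which could reveal the mixture. We prevent this through the censoring.

Let $\mathcal M_0\subset\mathcal M$ consist of the laws in which (1) is a time-constant function $\mu(X)\leqslant1$ and the censoring hazard on $[0,1)$ is $1-\mu(X)$. Censoring then depends on $X$ only through the subgroup, as in the linear mechanism simulated by Wei & Kosorok (2018). Since the two hazards sum to one, $T$ is a standard exponential variable capped at 1, independent of $X$, and
$$\mathrm{pr}(\delta=1\mid X,T)=\mu(X)1(T<1).\tag{2}$$
The likelihood is thus affine in $\mu$.

### 2·3. *Construction of the design*

**Definition 2.** *A block of dimension $q$ and mass $\epsilon$ is a finitely supported random vector $\xi\in\mathbb R^q$, together with a finite family of affine functions $\ell_v$ $(v\in\mathcal V)$. No $\ell_v$ vanishes on the support of $\xi$, and $\mathrm{pr}\{\ell_v(\xi)>0\}=\epsilon$ for every $v$.*

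Write $\sigma(v,v')$ for the covariance of $1\{\ell_v(\xi)>0\}$ and $1\{\ell_{v'}(\xi)>0\}$. Fix a block with $\epsilon\leqslant1/4$, and suppose that $m=\lfloor(p-1)/(2q+2)\rfloor\geqslant1$.

Let $W$ be uniform on $\{0,1\}$, let $I$ be uniform on $\{1,\ldots,m\}$, and let $\xi_1,\ldots,\xi_{2m}$ be copies of $\xi$, all independent. A parameter $\theta=(\phi,v_1,\ldots,v_m)$ consists of a strictly increasing map $\phi:\{1,\ldots,m\}\to\{1,\ldots,2m\}$ and $m$ elements of $\mathcal V$. Put
$$h_\theta=1\{\ell_{v_I}(\xi_{\phi(I)})>0\}.$$
The path $\phi$ specifies which copy of the block matters in each stratum.

**Lemma 1.** *There is a random vector $X\in\mathbb R^p$, with a density and not depending on $\theta$, and there are half-spaces $A_0$ and $A_\theta$, such that almost surely*
$$1_{A_0}(X)=W,\qquad 1_{A_\theta}(X)=W+(1-W)h_\theta\quad\text{for every }\theta .$$

*Proof.* Let $X^*$ list $W$ and the vectors $M^{2Ij}(1,\xi_j)$ for $j=1,\ldots,2m$, padded with zeros to length $p$. Here $M>m\max|\ell_v|/\min|\ell_v|$, the extremes being taken over $v$ and the support of $\xi$.

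Given $\theta$, set $s_1=0$ and $s_{a+1}=s_a+(2a+1)\{\phi(a+1)-\phi(a)\}$, and write $e_a=2I\phi(a)-s_a$. The sum
$$\sum_{a=1}^m M^{e_a}\ell_{v_a}(\xi_{\phi(a)})$$
is a linear function of $X^*$. Moreover,
$$e_{a+1}-e_a=(2I-2a-1)\{\phi(a+1)-\phi(a)\},$$
so $e_I$ exceeds every other $e_a$ by at least one. By the choice of $M$, the sum is nonzero and has the sign of its $I$th term. Adding a large multiple of $W$ gives a linear function that is positive when $W=1$ or $h_\theta=1$, and negative otherwise. This defines $A_\theta$. Take $A_0=\{x:x_1\geqslant1/2\}$.

There are finitely many support points and half-spaces, and no support point lies on a boundary. We may therefore obtain $X$ by adding to $X^*$ independent noise that is uniform on a small enough ball. □

Making one monomial dominate in each region is the device behind patchworking in real algebraic geometry (Viro, 2006). Here it allows a single hyperplane to consult different coordinates in different strata.

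### 2·4. *Choice of the prior*

With this design, define laws $P_\theta$ and $P_0$ in $\mathcal M_0$ by the hazards
$$\mu_\theta=\frac{1+1_{A_\theta}}3,\qquad \mu_0=\frac23\,1_{A_0}+\frac{1+\epsilon}3(1-1_{A_0}).$$
Every $P_\theta$ has $\beta=\log2$, whereas $P_0$ has $\beta=\log2-\log(1+\epsilon)$. These values differ by at least $3\epsilon/4$.

Write $dP_\theta/dP_0=1+\Delta_\theta$. All the hazards lie in $[1/3,2/3]$, so $1/2\leqslant1+\Delta_\theta\leqslant2$. Since $\mu_\theta-\mu_0=(1-W)(h_\theta-\epsilon)/3$, equation (2) gives
$$\Gamma=E_0(\Delta_\theta\Delta_{\theta'})=\kappa R,\qquad R=\mathrm{cov}(h_\theta,h_{\theta'})=\frac1m\sum_{a:\,\phi(a)=\phi'(a)}\sigma(v_a,v_a'),\tag{3}$$
where $\kappa=(1-e^{-1})/\{2(1+\epsilon)(2-\epsilon)\}\leqslant1/4$. Only strata in which the two paths meet contribute, so we need random paths that seldom meet.

**Lemma 2.** *There is a distribution on strictly increasing maps $\{1,\ldots,m\}\to\{1,\ldots,2m\}$ under which the number $J$ of arguments where two independent draws agree satisfies*
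$$E(J^s)\leqslant2\,s!\,\{4\log^2(em)\}^s\qquad(s=1,2,\ldots).$$

Paths with few intersections were constructed by Benjamini et al. (1998) and used for detection bounds by Arias-Castro et al. (2008). The Appendix proves the version needed here by means of a heavy-tailed random walk. Let $\Pi$ be the prior under which $\phi$ has this distribution and the $v_a$ are uniform on $\mathcal V$, all independently. Moments of $\Gamma$ and $R$ refer to two independent draws from $\Pi$.

## 3. LOWER BOUND

**Theorem 1** (Lower bound for query estimators). *There are absolute constants $c,K>0$ with the following property. Let $k\geqslant1$ be an integer, let $D\geqslant2$ be an even integer, and put $\tau=k^{3/2}D\log^2n$. If $K\tau\leqslant p\leqslant n$, there is a finite family of laws in $\mathcal M_0$ with a common design $F$ such that every estimator using at most $e^D$ queries of order at most $k$ satisfies*
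$$\sup\mathrm{pr}\left\{|\hat\beta-\beta|\geqslant\frac c\tau\Big(\frac pn\Big)^{1/2}\right\}\geqslant\frac25,\qquad \sup\mathrm{pr}\left\{F(\hat A\triangle A)\geqslant\frac c\tau\Big(\frac pn\Big)^{1/2}\right\}\geqslant\frac34 .$$
*The suprema are over laws in the family and valid rules for answering the queries.*

For fixed $k$ and polynomially many queries, $\tau$ is of order $\log^3n$. If $p$ is a fixed positive power of $n$, the bound remains $p^{1/2-o(1)}n^{-1/2}$ for orders $k=n^{o(1)}$ and $\exp(n^{o(1)})$ queries.

The proof, given in the Appendix, combines (3) with the following lemma. Its use of high moments of $\Gamma$ follows Brennan et al. (2021), who treat first-order queries. For higher orders we must also prevent the standard error from collapsing under the alternative.

**Lemma 3.** *Suppose that $1/2\leqslant dP_\theta/dP_0\leqslant2$ for all $\theta$, and that $\|\Gamma\|_{kD}\leqslant(600kn)^{-1}$ for an even integer $D\geqslant2$. Then every query $U$ of order at most $k$ satisfies*
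$$\Pi\{\theta:|E_\theta(U)-E_0(U)|>\mathrm{sd}_\theta(U)\}\leqslant8^{-D}.$$

The first consequence of Theorem 1 concerns estimators computed from the actual sample, with no answering rule involved.

**Corollary 1** ($U$-statistic estimators). *In the setting of Theorem 1, every $U$-statistic of order at most $k$ with bounded kernel has root mean squared error for $\beta$ of at least $c(p/n)^{1/2}/(2\tau)$ under some law in the family.*

*Proof.* Query the statistic and report the answer. The error is at most the absolute bias plus the standard deviation, and hence at most twice the root mean squared error. Now apply Theorem 1. □

**Corollary 2** (Treatment interaction and classification). *Let $n,p,k,D$ be as in Theorem 1.*

(i) *Both bounds hold, with $\beta_3$ in place of $\beta$, for the hazard $\exp\{\beta_1Z+\beta_3Z1_A(X)\}\lambda(t)$, where the treatment $Z$ is uniform on $\{0,1\}$ and independent of $X$.*

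(ii) *The bound for $\hat A$ holds when each observation consists of $X$ and the label $1_A(X)$, flipped independently with probability $1/3$.*

*Proof.* For (i), let treated subjects follow $P_0$ or $P_\theta$. Give controls failure and censoring hazards of $1/2$, with follow-up ending at time 1. This halves $\kappa$ in (3). For (ii), use labels with conditional means $\mu_0(X)$ or $\mu_\theta(X)$, which removes the factor $1-e^{-1}$ from $\kappa$. The proof of the bound for $\hat A$ uses $P_0$ only to generate answers. In both cases $\kappa\leqslant1/4$ and the likelihood ratios lie in $[1/2,2]$, so the proof of Theorem 1 applies unchanged. □

Within the stated range of $p$, part (ii) shows that guaranteeing misclassification probability $\epsilon$ on every design requires $n\geqslant cp/(\tau\epsilon)^2$.

Wei & Kosorok (2018) also assume that $\omega^{\mathrm T}X$ has a bounded positive density on an interval containing $\gamma$, and that $E(X\mid\omega^{\mathrm T}X)$ is linear. These qualitative conditions do not remove the obstacle, provided that the design is unknown and answers may err by an additional $n^{-k}\sup|f|$.

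To see this, modify each law in two independent steps. With probability $\rho$, replace $X$ by a standard normal vector. Then, with probability $\rho$, multiply the component orthogonal to the unit vector $\omega$ by $1-1/\rho$. The first step makes the density positive, and the second gives $E(X\mid\omega^{\mathrm T}X)=\omega\omega^{\mathrm T}X$. Each law moves by at most $2\rho$ in total variation, so the mean and standard deviation of a query move by at most $K(n\rho)^{1/2}\sup|f|$. For small $\rho$ the same answers remain valid, and Theorem 1 persists with $c$ halved.

## 4. COMPARISON WITH ATTAINABLE RATES

We compare Theorem 1 with two procedures. The first is exhaustive. On one half of the sample, obtain $\hat A$ by maximizing the partial likelihood over all half-spaces and over an equally spaced grid of $n+1$ coefficients spanning $[1/4,1]$. On the other half, fit a Cox model with covariate $1_{\hat A}(X)$ and coefficient restricted to $[1/4,1]$. Mukherjee et al. (2021) describe the same two-step principle for regression.

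**Theorem 2** (Rates without a query restriction). *For every law in $\mathcal M$, the exhaustive estimator satisfies*
$$E\{F(\hat A\triangle A)\}\leqslant K\frac{p\log n}n,\qquad \|\hat\beta-\beta\|_2\leqslant K\left(n^{-1/2}+\frac{p\log n}n\right).$$
*Conversely, fix $\alpha\in(0,1)$ and let $7\leqslant p\leqslant n^{1-\alpha}$. For large $n$, no estimator improves either bound uniformly over $\mathcal M_0$ by more than a factor depending on $\alpha$, even if $F$ is known.*

For example, if $p=n^{2/5}$, the best rates for the subgroup and the coefficient are $n^{-3/5}\log n$ and $n^{-1/2}$. With polynomially many queries of fixed order, neither can be better than $n^{-3/10}/\log^3n$.

The second procedure uses first-order queries. It adapts the successive removal of confidently classified regions (Diakonikolas et al., 2019), combined with radial standardization as in Diakonikolas et al. (2021). Put $d=p+1$.

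**Lemma 4.** *Let $Q$ be a distribution on $\mathbb R^p$ with a density. There are a nonsingular matrix $B$ and unit vectors $u_1,\ldots,u_N\in\mathbb R^d$, with $N=100d^6$, such that $u(x)=B(x,1)/|B(x,1)|$ satisfies $E_Q(uu^{\mathrm T})=I_d/d$ and*
$$|y^{\mathrm T}w|\leqslant3d\,\max_i|y^{\mathrm T}u_i|\;E_Q|w^{\mathrm T}u|\qquad(y,w\in\mathbb R^d).\tag{4}$$

Let $\nu_0$ and $\nu_1$ denote the values of $\mathrm{pr}(\delta=1\mid X)$ outside and inside $A$. In $\mathcal M_0$, both $\nu_0$ and $\nu_1-\nu_0$ are bounded away from zero.

*Algorithm* 1. Candidate subgroup for trial values $(\tilde\nu_0,\tilde\nu_1)$.

1. Set $\varrho(x)=1$ and $H(x)=0$ for all $x$.
2. While $r=\int\varrho\,dF\geqslant d/n$, repeat the following.
   - Apply Lemma 4 to $dQ=\varrho\,dF/r$, and put $t=\{r/(dn)\}^{1/2}$.
   - Query the kernels $\delta\varrho(X)u_i^{\mathrm T}u(X)$ for $i=1,\ldots,N$.
   - Find a unit vector $w$ such that, with $G=\{x:w^{\mathrm T}u(x)\geqslant0\}$, the $i$th answer is within $3t$ of $\int\{\tilde\nu_0+(\tilde\nu_1-\tilde\nu_0)1_G\}\varrho\,u_i^{\mathrm T}u\,dF$ for every $i$. If there is none, leave the loop.
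   - Add $\varrho|w^{\mathrm T}u|1_G$ to $H$, and then replace $\varrho$ by $\varrho(1-|w^{\mathrm T}u|)$.
3. Output $\{x:H(x)\geqslant1/2\}$.

**Theorem 3** (Attainability of the query rate). *If $p\leqslant n$ and $F$ is known, there is an estimator using at most $Kn^{10}$ first-order queries such that*
$$F(\hat A\triangle A)+|\hat\beta-\beta|\leqslant K(p/n)^{1/2}$$
*for every law in $\mathcal M_0$ with design $F$ and all valid answers.*

Theorem 3 counts queries and makes no claim about running time. It shows that the powers of $p$ and $n$ in Theorem 1 cannot be improved within $\mathcal M_0$.

## 5. FUTURE WORK

Our lower bounds for $\beta$ rely on censoring that depends on the subgroup. If $C$ is independent of $X$, the shapes of the survival curves carry information about misclassified subjects, and the argument of §2·2 does not apply. We also have not extended Theorem 3 from $\mathcal M_0$ to all of $\mathcal M$.

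The design in Lemma 1 has coordinates on very different scales, so the results are worst-case statements. They show that a uniform root-$n$ theory in growing dimension, for sieves justified by sample moments, needs quantitative assumptions on the design or further assumptions on the censoring. Identifying the weakest such assumptions remains open, as does the exact power of $\log n$ in Theorem 1.

## APPENDIX

*Proof of Lemma* 2. Put $b=\log(em)$. Let $\zeta_1,\ldots,\zeta_m$ be independent, with $\mathrm{pr}(\zeta=l)=1/(4bl^2)$ for $l=1,\ldots,m$ and the remaining mass at zero. Then $\mathrm{pr}(\zeta=0)\geqslant1/2$ and $E(\zeta)\leqslant1/4$. Set $\phi(a)=a+\zeta_1+\cdots+\zeta_a$. By Markov's inequality, $\phi(m)\leqslant2m$ with probability at least $3/4$.

Let $\psi$ be the characteristic function of $\zeta$. We have $1-\cos x\geqslant2x^2/\pi^2$ on $[0,\pi]$. Hence, for $\pi/m\leqslant t\leqslant\pi$,
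$$1-|\psi(t)|^2=E[1-\cos\{t(\zeta-\zeta')\}]\geqslant\sum_{1\leqslant l\leqslant\pi/t}\frac{1-\cos(tl)}{4bl^2}\geqslant\frac t{4\pi b}.$$
For independent paths, with $\phi(0)=\phi'(0)=0$, Fourier inversion gives
$$\sum_{a=0}^m\mathrm{pr}\{\phi(a)=\phi'(a)\}=1+\frac1\pi\int_0^\pi\sum_{a=1}^m|\psi(t)|^{2a}\,dt\leqslant2+4b\log m\leqslant4b^2.$$
Now $J^s$ is at most $s!$ times the number of sequences $a_1\leqslant\cdots\leqslant a_s$ of meeting points. Independence of increments yields $E(J^s)\leqslant s!(4b^2)^s$. Conditioning both paths to end at or below $2m$ multiplies this bound by at most $16/9$. □

*Proof of Lemma* 3. Write the Hoeffding decomposition under $P_0$ as
$$U-E_0(U)=\sum_{j=1}^k\sum_{|S|=j}f_j(O_S),$$
where $f_j$ is symmetric and has $P_0$-mean zero in each argument. Set $f_0=0$. Unsubscripted norms and inner products of kernels are those of $L^2$ under products of $P_0$.

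Let $f_{j,r}^\theta$ be obtained by integrating $r$ arguments of $f_j$ against $P_\theta$, or equivalently against $\Delta_\theta\,dP_0$. Define
$$g_j=\sum_{r=0}^{k-j}\binom{n-j}{r}f^\theta_{j+r,r}\qquad(j=0,\ldots,k).\tag{A1}$$
Then $g_0=E_\theta(U)-E_0(U)$. For $j\geqslant1$, the $j$th Hoeffding kernel of $U$ under $P_\theta$ is $(\mathrm{id}-P_\theta)^{\otimes j}g_j$, and $g_j$ has $P_0$-mean zero in each argument.

Since $dP_\theta/dP_0\geqslant1/2$, a function $h$ of one observation with $P_0$-mean zero satisfies $\mathrm{var}_\theta(h)\geqslant\|h\|^2/2$. Taking tensor powers of this inequality between quadratic forms gives
$$\mathrm{var}_\theta(U)\geqslant\sum_{j=1}^kw_j\|g_j\|^2,\qquad w_j=2^{-j}\binom nj .$$
For sequences of kernels, let $\|g\|_*^2=\sum_{j=0}^kw_j\|g_j\|^2$. Because $f_0=0$, the triangle inequality shows that
$$\|g-f\|_*\leqslant\tfrac12\|f\|_*\quad\Longrightarrow\quad|g_0|\leqslant\tfrac12\|f\|_*\leqslant\mathrm{sd}_\theta(U).\tag{A2}$$

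It remains to bound $\|g-f\|_*$ for random $\theta$. For a kernel $h$ of $r\leqslant k$ arguments, the Cauchy–Schwarz inequality gives
$$E_\Pi\langle h,\Delta_\theta^{\otimes r}\rangle^D=\langle h^{\otimes D},E_\Pi\Delta_\theta^{\otimes rD}\rangle\leqslant\|h\|^D\{E(\Gamma^{rD})\}^{1/2}\leqslant\|h\|^D(600kn)^{-rD/2}.$$
Apply this to $f_{j+r}$ with its first $j$ arguments fixed, and integrate over those arguments using Minkowski's inequality in $L^{D/2}(\Pi)$. The $L^{D/2}(\Pi)$ norm of $\|f^\theta_{j+r,r}\|^2$ is then at most $(600kn)^{-r}\|f_{j+r}\|^2$. Also,
$$w_j\binom{n-j}r^2=2^rw_{j+r}\binom{j+r}r\binom{n-j}r\leqslant(2kn)^rw_{j+r}.$$
Consider the sequence formed by the terms of (A1) with a given $r\geqslant1$. By Minkowski's inequality again, its $*$-norm has $L^D(\Pi)$ norm at most $300^{-r/2}\|f\|_*$. Summing over $r$ gives
$$\{E_\Pi(\|g-f\|_*^D)\}^{1/D}\leqslant\|f\|_*/16 .$$
Markov's inequality and (A2) complete the proof. □

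*Proof of Theorem* 1. Put $\epsilon=c_0(p/n)^{1/2}/\tau$, where $c_0\leqslant1/4$ will be a small absolute constant. Take the constant $K$ in the statement to be at least $\max(100,1/c_0)$. Then $1/n\leqslant\epsilon\leqslant1/4$.

We first choose the block. Let $q=\lceil9kD\log^2n\rceil$, let $\mathcal V=\{\pm q^{-1/2}\}^q$, and put $\ell_v(x)=v^{\mathrm T}x-z$, where $z$ is the upper $\epsilon$ quantile of the standard normal distribution. The zero sets of these functions divide $\mathbb R^q$ into finitely many open cells. Choose one point in each cell, and let $\xi$ be the point chosen in the cell containing a standard normal vector. This is a block of mass $\epsilon$, for which $m\geqslant cp/(kD\log^2n)$ and $em\leqslant n$.

With $r=v^{\mathrm T}v'$, the identity of Plackett (1954) reads
$$\sigma(v,v')=\frac1{2\pi}\int_0^r(1-s^2)^{-1/2}\exp\{-z^2/(1+s)\}\,ds .$$
Since $1/(1+s)\geqslant1-|r|$ on the range of integration, $|\sigma|\leqslant\frac14|r|\exp(-z^2+z^2|r|)$. Put $b=1+z^2$, so that $b\leqslant3\log n$. The normal tail bound $\epsilon\geqslant(2\pi)^{-1/2}e^{-z^2/2}/(1+z)$ gives $e^{-z^2}\leqslant4\pi b\epsilon^2$. Using $b|r|\leqslant e^{b|r|}$, we obtain
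$$|\sigma(v,v')|\leqslant\pi\epsilon^2e^{2b|r|}.$$

Under the prior, $r$ is an average of $q$ independent signs, so $E(e^{t|r|})\leqslant2e^{t^2/(2q)}$. As $q\geqslant kDb^2$, it follows that $\|\sigma\|_{kD}\leqslant K\epsilon^2$. Apply Minkowski's inequality to (3) conditionally on the paths, and then use Lemma 2:
$$\|R\|_{kD}\leqslant\frac{\|J\|_{kD}\|\sigma\|_{kD}}m\leqslant\frac{K\epsilon^2(kD)^2\log^4n}p=\frac{Kc_0^2}{kn}\leqslant\frac1{600kn}.\tag{A3}$$
The last step fixes $c_0$. Since $|\Gamma|\leqslant|R|$, Lemma 3 applies.

We next specify the answers. Respond to a query $U$ with $E_0(U)$ whenever this is valid, and with the true mean otherwise. Condition on the estimator's internal randomization. Under $P_0$ it asks a fixed sequence of at most $e^D$ queries and returns a fixed pair $(\hat A_0,\hat\beta_0)$. By Lemma 3, it receives the same answers under $P_\theta$, and returns the same pair, except on a set of $\theta$ with prior probability at most $(e/8)^D\leqslant1/8$.

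The number $\hat\beta_0$ is at distance at least $\epsilon/4$ from one of the two possible values of $\beta$. The probabilities of the event $|\hat\beta-\beta|\geqslant\epsilon/4$ under $P_0$ and under the prior therefore sum to at least $7/8$. This remains true after averaging over the randomization, which proves the first bound.

For the second bound, observe that $F(A_\theta\triangle A_{\theta'})=\epsilon(1-\epsilon)-R$. If both half-spaces are at distance less than $\epsilon/4$ from $\hat A_0$, then $R>\epsilon/4\geqslant1/(4n)$. By (A3) and Markov's inequality,
$$\left[\Pi\{F(\hat A_0\triangle A_\theta)<\epsilon/4\}\right]^2\leqslant16n^2E(R^2)\leqslant1/64 .$$
Averaged over the prior and the randomization, the event $F(\hat A\triangle A)\geqslant\epsilon/4$ thus has probability at least $1-1/8-1/8$. □

*Proof of Theorem* 2. We begin with the upper bounds, which are trivial unless $p\log n/n$ is small. On the first half-sample, let $N_i$ and $Y_i$ be the counting and at-risk processes. Let $L(\eta)$ be the log partial likelihood of a log relative hazard $\eta$, and put $\eta_0=\beta1_A$. For a candidate $\eta$, write $a_i=(\eta-\eta_0)(X_i)\in[-1,1]$ and define
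$$S(t)=\sum_iY_i(t)e^{\eta_0(X_i)},\qquad \psi_t(s)=\log\Big\{S(t)^{-1}\sum_iY_i(t)e^{\eta_0(X_i)+sa_i}\Big\},$$
$$V(\eta)=\int_0^1\min_y\sum_iY_i(t)(a_i-y)^2\,d\Lambda(t).$$
Integrands are zero when the risk set is empty. We have $L(\eta)-L(\eta_0)=\sum_i\int\{a_i-\psi_t(1)\}\,dN_i(t)$. Therefore
$$\exp\left[\tfrac12\{L(\eta)-L(\eta_0)\}+\int_0^1S(t)\{1-e^{\psi_t(1/2)-\psi_t(1)/2}\}\,d\Lambda(t)\right]$$
is the terminal value of a nonnegative stochastic exponential. Its mean given the covariates is at most one.

For $s\in[0,1]$, $\psi_t''(s)$ is at least $e^{-1}$ times the unweighted variance of the $a_i$ in the risk set. Hence $\psi_t(1)/2-\psi_t(1/2)$ is at least $(8e)^{-1}$ times that variance, and the integral above is at least $cV(\eta)$. Given the covariates, there are at most $(n+1)^{p+2}$ distinct candidates. The maximizer $\hat\eta=\hat b1_{\hat A}$ satisfies $L(\hat\eta)\geqslant L(\eta_0)-1$, because $L$ is $n$-Lipschitz in the coefficient. Markov's inequality and a union bound give $V(\hat\eta)\leqslant Kp\log n$ with probability at least $1-1/n$.

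We now use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al., 2005, §5). For a class of sets of Vapnik–Chervonenkis dimension at most $p+1$, with probability at least $1-1/n$ every member $G$ satisfies $P(G)\leqslant2\mathbb P(G)+Kp\log n/n$, where $\mathbb P$ is the empirical measure of the half-sample. Apply this to the events that $T=1$ and $X$ lies in a given one of the four cells formed by $A$ and another half-space. Condition 2 gives $\mathrm{pr}(T=1\mid X)\geqslant c$. Keeping only subjects with $T_i=1$ in $V$, we conclude that
$$\mathrm{var}_F(\hat\eta-\eta_0)\leqslant Kp\log n/n$$
with probability at least $1-5/n$.

On the four cells, $\hat\eta-\eta_0$ equals $0$, $\hat b-\beta$, $\hat b$ and $-\beta$. The last two values occur on the misclassified cells, and each differs from the other three by at least $1/4$. Each misclassified cell has probability at most $3/4$, so its probability is at most $64\,\mathrm{var}_F(\hat\eta-\eta_0)$. Thus $F(\hat A\triangle A)\leqslant Kp\log n/n$ with probability at least $1-5/n$, which proves the first upper bound.

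Condition on such an $\hat A$. On the second half-sample, put $z_i=1_{\hat A}(X_i)$, and let $\bar z(t)$ be their mean with weights $Y_i(t)e^{\beta z_i}$. The Cox score at $\beta$ is the sum of a martingale term with variance at most $Kn$ and
$$\int_0^1\sum_i\{z_i-\bar z(t)\}Y_i(t)\{e^{\beta1_A(X_i)}-e^{\beta z_i}\}\,d\Lambda(t).$$
The latter is bounded in absolute value by $e$ times the number of misclassified subjects. The score therefore has $L^2$ norm at most $K(n^{1/2}+p\log n)$.

Except with probability $Ke^{-cn}$, there are at least $cn$ failures, and each estimated group has at least $cn$ subjects with $T_i=1$. On this event, the second derivative of the log partial likelihood is at most $-cn$ throughout $[1/4,1]$. Hence $|\hat\beta-\beta|$ is at most $K/n$ times the absolute score. Since $\hat\beta$ is bounded, the second upper bound follows.

For the converse, take $m=\lfloor(p-1)/6\rfloor$ and $1/\epsilon=\lceil n/(\alpha m\log n)\rceil$. Use the block $\xi=(i,i^2)$, with $i$ uniform on $\mathcal V=\{1,\ldots,1/\epsilon\}$ and $\ell_v(\xi)=1/2-(i-v)^2$. Then $\sigma(v,v')\leqslant\epsilon1(v=v')$. By (3), the likelihood ratio of the mixture $\int P_\theta^n\,d\Pi$ to $P_0^n$ has second moment
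$$E\{(1+\Gamma)^n\}\leqslant E(e^{n\Gamma})\leqslant E\{(1+\epsilon n^{\alpha/4})^J\}\leqslant E\{\exp(Jn^{-3\alpha/4}\log n)\}.$$
This tends to one by Lemma 2, so the total variation distance tends to zero.

The two hypotheses differ by at least $3\epsilon/4$ in $\beta$, and $F(A_\theta\triangle A_0)=\epsilon/2$. Both worst-case risks are therefore at least $c\epsilon$, which is of order $\alpha p\log n/n$. The term $n^{-1/2}$ follows by comparing two laws in $\mathcal M_0$ with the same subgroup, hazard $2/3$ inside it, and hazards $1/3$ and $1/3+cn^{-1/2}$ outside it. □

*Proof of Lemma* 4. If a random vector $z\in\mathbb R^d$ falls in every proper linear subspace with probability zero, then some nonsingular $B$ gives $Bz/|Bz|$ the second moment matrix $I_d/d$ (Tyler, 1987; Dümbgen & Tyler, 2005). Apply this to $z=(X,1)$. Since $|u|=1$, we also have $E_Q|w^{\mathrm T}u|\geqslant|w|/d$.

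Draw $u_1,\ldots,u_N$ independently from the law of $u$, and let $\hat\Sigma=N^{-1}\sum_iu_iu_i^{\mathrm T}$. The expected Frobenius norm of $\hat\Sigma-I_d/d$ is at most $N^{-1/2}$. Symmetrization and contraction give
$$E\sup_{|w|=1}\Big|N^{-1}\sum_i|w^{\mathrm T}u_i|-E_Q|w^{\mathrm T}u|\Big|\leqslant4N^{-1/2}.$$
For some realization, both deviations are at most $5N^{-1/2}=d^{-3}/2$. Put $a=\max_i|y^{\mathrm T}u_i|$. Then $|y|^2/(2d)\leqslant y^{\mathrm T}\hat\Sigma y\leqslant a^2$, and
$$|y^{\mathrm T}w|\leqslant d|y^{\mathrm T}\hat\Sigma w|+\frac{|y||w|}{2d^2}\leqslant da\Big(E_Q|w^{\mathrm T}u|+\frac{|w|}{2d^3}\Big)+\frac{(2d)^{1/2}a|w|}{2d^2}.$$
Substituting $|w|\leqslant dE_Q|w^{\mathrm T}u|$ gives (4). □

*Proof of Theorem* 3. Run Algorithm 1 at each point of a $1/n$-net, of size $O(n^2)$, in the set of possible pairs $(\nu_0,\nu_1)$. Each iteration multiplies $r$ by at most $1-1/d$, so each run has at most $1+d\log n$ iterations. The total number of queries is at most $Kn^{10}$.

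Consider a run whose trial values are within $1/n$ of the truth. Each kernel has variance at most $r/d$, so each answer has error at most $t$. Also $1/n\leqslant t$. The true half-space is therefore always an admissible choice of $G$. For the $G$ actually chosen, the vector $y=\int(1_G-1_A)u\varrho\,dF$ satisfies $(\tilde\nu_1-\tilde\nu_0)\max_i|y^{\mathrm T}u_i|\leqslant6t$. If $r'$ is the next value of $r$, then (4) gives
$$\int1_{G\triangle A}|w^{\mathrm T}u|\varrho\,dF=y^{\mathrm T}w\leqslant Kdt\,\frac{r-r'}r=K\Big(\frac dn\Big)^{1/2}\frac{r-r'}{r^{1/2}} .$$
Over all iterations, the ratios $(r-r')/r^{1/2}$ sum to at most $\int_0^1r^{-1/2}\,dr=2$. The final weight $\varrho$ has integral below $d/n$. Hence $\int|H-1_A|\,dF\leqslant K(d/n)^{1/2}$, and thresholding at $1/2$ at most doubles this error.

To select among the outputs, query the kernel $\delta\{1_G(X)-F(G)\}$ for each output $G$, and let $\hat A$ be one with the largest answer. The mean of this kernel falls short of its value at $G=A$ by
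$$(\nu_1-\nu_0)\left[\{1-F(A)\}F(A\setminus G)+F(A)F(G\setminus A)\right].$$
This quantity lies between $cF(G\triangle A)$ and $F(G\triangle A)$. The answers have error at most $n^{-1/2}$, so $F(\hat A\triangle A)\leqslant K(p/n)^{1/2}$.

Finally, query $\delta1_{\hat A}(X)$ and $\delta\{1-1_{\hat A}(X)\}$, and divide the answers by $F(\hat A)$ and $1-F(\hat A)$. Let $\hat\beta$ be the logarithm of the ratio of the results, truncated to $[1/4,1]$, and set $\hat\beta=1$ if this is undefined. When $p/n$ is below a small absolute constant, the two results estimate $\nu_1$ and $\nu_0$ to within $K(p/n)^{1/2}$. Since $\beta=\log(\nu_1/\nu_0)$ by (2), the bound for $\hat\beta$ follows. For larger $p/n$ it is trivial. □
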